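# Doubly Exponential Lower Bounds for Adaptive Error Control within Stationary Gas Transport Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grid size needed to minimize compressor costs in stationary gas networks by model and discretization adaptivity is studied. For every $k\ge6$ we construct a network of $3k$ identical horizontal pipes and one compressor. Its optimization problem is strictly feasible and has a unique optimum, whose cost is positive. For two orientations of the pipes, we analyze all choices of model levels and implicit Euler grids that admit a subsonic solution with a scaled pipe error tolerance of at most $10^{-6}k^{-2}$. Unless some pipe has more than $3^{2^k}/(50k)$ grid intervals, the optimal cost is zero for the first orientation, and no such choice exists for the second. Under uniform refinement of the most accurate model, the cost converges with the exact order $2^{1-k}$. Conversely, on every feasible subsonic network with $N$ arcs, horizontal pipes, and constant friction, the underestimation of the cost decays at least with order $2^{-O(N^2)}$.

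## 1. Introduction

This paper concerns the limits of adaptive error control in the optimization of stationary gas networks. Mehrmann, Schmidt, and Stolwijk [13] solve a sequence of nonlinear programs (NLPs) in which every pipe has its own model level and its own implicit Euler grid. Their main theorem gives conditions under which this process stops at an $\varepsilon$-feasible solution, i.e., one whose estimated pressure error per pipe is at most $\varepsilon$ on average. A guarantee of the same kind was later obtained for district heating networks [6]. Two improvements suggest themselves: a bound on the size of the final NLP, and a bound on the error in the optimal cost.

Here we show that both meet a doubly exponential barrier. The example is a twin pipeline with crossovers, consisting of $3k$ identical horizontal pipes and a single compressor. We consider subsonic solutions and tolerances $\varepsilon\le10^{-6}k^{-2}$, measured in units of the exit pressure.

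- For one orientation of the pipes, every $\varepsilon$-feasible solution has a pipe with more than $3^{2^k}/(50k)$ grid intervals.
- For the opposite orientation, every locally optimal $\varepsilon$-feasible solution below this size leaves the compressor switched off, although the exact problem needs it.

The threshold exceeds $10^{28}$ for 18 pipes. It holds for all model levels and stepsizes, and hence for every marking strategy. Under uniform refinement of the most accurate model the optimal cost does converge, but with order exactly $2^{1-k}$.

The cause is the quadratic friction law. A small difference between the flows in the two lines creates a proportional pressure difference. At an idle crossover, this drives a flow of the size of its square root. Going upstream, every crossover thus takes one more square root.

Under suitable constraint qualifications, the error in the optimal cost is of the order of the error in the constraints [3]. Adjoint-based estimators use this linear dependence; see [1], and [7, 8] for adaptivity in gas networks. In polynomial and semidefinite optimization, on the other hand, repeated squaring is the classical source of exponentially small Hölder exponents [11, 14] and of nearly feasible points with misleading objective values [2]. Our construction uses that principle, and a related doubly exponential decay is known for chains of elastic spheres [4]. In the optimization examples, both the constraints and their perturbation can be designed freely. What is new here is that passive pipes perform the squaring, and that the actual Euler error triggers it on every grid. We are not aware of an earlier lower bound of this kind for the methods of [6, 13].

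Sect. 2 introduces the models and the network, and Sect. 3 contains the estimates for a single pipe. The lower bound is proved in Sect. 4, together with variants for other schemes and orientations. In Sect. 5 we derive a general upper bound from known Łojasiewicz inequalities, and Sect. 6 concludes.

## 2. Problem Description, Discretizations, and the Ladder Network

### 2.1. Pipes

All pipes are horizontal and have a constant friction coefficient $\lambda$. Consider a pipe with length $L$, diameter $D$, and cross-section $A$, and let $c$ be the speed of sound. We measure pressure and mass flow in units $p_{\rm ref}$ and $q_{\rm ref}$, scale the pipe to $[0,1]$, and put
$$
\nu=\Big(\frac{c\,q_{\rm ref}}{A\,p_{\rm ref}}\Big)^2,\qquad \sigma=\frac{\nu\lambda L}{D}.
$$
The most accurate model of [13] is
$$
p'\Big(1-\frac{\nu q^2}{p^2}\Big)=-\frac{\sigma q|q|}{2p}. \tag{M1}
$$
Its implicit Euler discretization with $n$ intervals is
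$$
n(p_i-p_{i-1})\Big(1-\frac{\nu q^2}{p_i^2}\Big)=-\frac{\sigma q|q|}{2p_i},\qquad i=1,\dots,n. \tag{D1}
$$
The index runs along the orientation of the arc, and $q<0$ means that gas flows against it. Model levels 2 and 3 coincide on horizontal pipes. They arise by setting $\nu=0$ and keeping $\sigma$, and we call this the friction-only model.

Throughout, we admit only *subsonic* profiles, i.e., $p>\sqrt\nu\,|q|$ at all points or gridpoints. Such profiles are monotone, so they lie between their end values.

Let $G(p)=p^2-2\nu q^2\ln p$. Then (M1) reads $(G(p))'=-\sigma q|q|$, and (D1) reads $G'(p_i)(p_{i-1}-p_i)=\sigma q|q|/n$. By Taylor's formula, with $\xi_l$ between $p_{l-1}$ and $p_l$,
$$
G(p_0)-G(p_i)=\sigma q|q|\,\frac in+E_i,\qquad E_i=\sum_{l=1}^i\tfrac12G''(\xi_l)(p_l-p_{l-1})^2 . \tag{1}
$$
Since $G''\ge2$, the defect $E_i$ is nonnegative for both flow directions.

### 2.2. The Optimization Problem

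A network is a connected directed graph whose arcs are pipes and compressors. A compressor $a=(u,w)$ imposes $p_w=p_u+\Delta_a$ with $\Delta_a\in[0,\bar\Delta_a]$. The *reference problem* is to minimize $\sum_a\omega_a\Delta_a$ subject to the compressor constraints, mass balance with given supplies and demands, bounds on nodal pressures and arc flows, and (M1) on all pipes.

An *NLP* is obtained by choosing for each pipe a level $\ell_a\in\{1,2,3\}$ and a number of intervals $n_a\in\{4,8,12,\dots\}$, and replacing (M1) by the corresponding discretization. These are Problems (7) and (8) of [13]. We denote the optimal value of an NLP by $v$, with $v=\infty$ if it is infeasible.

### 2.3. The Ladder Network

Fix $k\ge6$. The nodes are $t,u_1,\dots,u_k,w_1,\dots,w_{k+1}$, and we write $u_0=w_0=t$; see Fig. 1. The arcs are

- the *line pipes* $a_j$ between $u_j$ and $u_{j-1}$ for $1\le j\le k$,
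- the *line pipes* $b_j$ between $w_j$ and $w_{j-1}$ for $1\le j\le k+1$,
- the *rungs* $r_j=(w_j,u_j)$ for $1\le j\le k-1$, which are also pipes,
- one compressor $(u_k,w_{k+1})$.

```
 entry
  u_k ----------------- u_{k-1} --- ... --- u_2 ----- u_1
   |                       |                 |         |  \
   | compressor            |                 |         |   t  exit
   v                       |                 |         |  /
 w_{k+1} ---- w_k ----- w_{k-1} --- ... --- w_2 ----- w_1
```
*Figure 1. The ladder network.*

All $3k$ pipes have
$$
\nu=1/2500,\qquad \sigma=1/k .
$$
The compressor has $\omega=1$ and $\bar\Delta=\sigma/2$. Two units of gas enter at $u_k$ and leave at $t$. The pressure at $t$ is $1$, and all other nodal pressures must lie in $[1,2]$. Rung flows must lie in $[-1,1]$. The compressor flow and the flows towards $t$ in the line pipes must lie in $[1/2,3/2]$, except that *the flow in $a_1$ must not exceed $1$*.

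We use two orientations. In the instance $\mathcal L_k^-$, the pipes $a_j$ point towards $t$ and the pipes $b_j$ point away from it. In $\mathcal L_k^+$, all line pipes are reversed. Both instances describe the same physical problem.

## 3. Pipe Laws and Error Estimators

Write $Q=q^2$. The *law* of a pipe gives the squared pressure $F(P,Q)$ at the inflow end in terms of $Q$ and the squared pressure $P$ at the outflow end. We denote the law of (M1) by $\hat F$. The law of (D1) is $F_n^+$ if gas flows along the arc, and $F_n^-$ if it flows against it.

**Definition 1.** A $C^1$ function $F$ on $[1,4]\times[0,9/4]$ is an *admissible law* if
$$
F(P,0)=P,\qquad 0.9\le\partial_PF\le1.1,\qquad 0.9\,\sigma\le\partial_QF\le1.1\,\sigma. \tag{2}
$$

In what follows, $\sigma Q\le0.375$ and $\nu Q\le0.0009$. For $p\ge0.9$ this gives $G'(p)\ge1.79$ and $G''(p)\le2.004$. A solution of (D1) with any $n\ge1$ and values at least $0.9$ therefore has steps of size at most $1.26\,\sigma/n$, and
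$$
0\le E_i\le1.6\,\sigma^2/n. \tag{3}
$$

**Lemma 1.** *Let $\sigma\le1/6$, $0\le\nu\le1/2500$, and $n\ge4$.*

1. *The laws $\hat F$ and $F_n^\pm$ are well defined and admissible.*
2. *We have $F_n^-\le\hat F\le F_n^+$ and $|F_n^\pm-\hat F|\le2\sigma^2/n$. Moreover,*
$$F_n^+(1,1)-\hat F(1,1)\ge\sigma^2/(5n).$$
3. *The law $F_n^-$ of the friction-only model is also at most $\hat F$.*

*Proof.* Put $g(p)=\sigma Q/G'(p)$, and list the discrete pressures $\pi_0,\dots,\pi_n$ from the outflow end to the inflow end. For $F_n^+$ they satisfy $\pi_i=\pi_{i-1}+g(\pi_{i-1})/n$. For $F_n^-$ they satisfy $\pi_i=\pi_{i-1}+g(\pi_i)/n$, which has exactly one subsonic solution because $g$ is nonnegative and nonincreasing. So both laws are well defined and smooth.

Let
$$
f(P,Q)=\frac{\sigma Q}{1-\nu Q/P},\qquad f_\pm=f\pm\frac{f^2}{4Pn}.
$$
The law $\hat F$ is the time-one map of $\Pi'=f(\Pi,Q)$. With $\Pi_i=\pi_i^2$, the two recursions become
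$$
\Pi_i=\Pi_{i-1}+f_+(\Pi_{i-1},Q)/n\qquad\text{and}\qquad\Pi_i=\Pi_{i-1}+f_-(\Pi_i,Q)/n .
$$
For $P\ge1$ we have $0\le f\le0.376$, $\sigma\le\partial_Qf\le1.002\,\sigma$, and $|\partial_Pf|\le0.0004$. Since $n\ge4$, it follows that
$$
0.95\,\sigma\le\partial_Qf_\pm\le1.05\,\sigma,\qquad|\partial_Pf_\pm|\le0.01 .
$$
In the differentiated recursions, each step multiplies by a factor between $1-0.01/n$ and its reciprocal. A product of at most $n$ such factors lies in $[0.99,1/0.99]$. Hence $\partial_PF_n^\pm\in[0.99,1.02]$ and $\partial_QF_n^\pm\in[0.94\,\sigma,1.07\,\sigma]$. The variational equations give the same bounds for $\hat F$. This proves the first claim.

By (1), $G$ increases from the outflow end to the inflow end by $\sigma Q\pm E_n$ for $F_n^\pm$, and by $\sigma Q$ for $\hat F$. The function $P\mapsto G(\sqrt P)$ has its derivative in $[0.999,1]$. Thus
$$
E_n\le\pm(F_n^\pm-\hat F)\le E_n/0.999\le2\sigma^2/n .
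$$
For $P=Q=1$, all squared pressures are at most $1+1.1\sigma<5/4$. Each step then has size at least $\sigma/(\sqrt5\,n)$, so $E_n\ge\sigma^2/(5n)$. This proves the second claim.

Finally, the friction-only model has $f_-\le\sigma Q$, whereas $\hat F(P,Q)\ge P+\sigma Q$. ∎

We now recall the estimators of [13]. Consider a feasible point of an NLP and a pipe $a$ with $n=n_a$ and profile $p$. Let $p^{(n/2)}$ and $p^{(n/4)}$ solve (D1) with $n/2$ and $n/4$ intervals, with the same flow and the same initial value $p_0$. In each implicit step the largest root is taken. With the maximum norm on the coarsest of these grids, set
$$
\eta_{{\rm d},a}=\|p^{(n/2)}-p^{(n/4)}\|_\infty,\qquad
\eta_{{\rm m},a}=\begin{cases}0,&\ell_a=1,\\ \|p^{(n/2)}-p\|_\infty,&\ell_a>1.\end{cases}
$$

**Definition 2** ([13]). A feasible point of an NLP is *$\varepsilon$-feasible* if the average of $\eta_a=\eta_{{\rm d},a}+\eta_{{\rm m},a}$ over all pipes is at most $\varepsilon$.

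**Lemma 2.** *At every feasible point of an NLP for $\mathcal L_k^\pm$, the estimators are well defined. Moreover:*

1. *If $\ell_a=1$, then $\eta_a\le4\sigma^2/n_a$.*
2. *If $\ell_a>1$ and $q_a\ge3/4$, then $\eta_a\ge7\cdot10^{-6}\sigma$.*

*Proof.* We first show that the auxiliary profiles exist and stay in $[0.9,\infty)$. For $q_a\le0$ they exist as in Lemma 1 and are nondecreasing. Let $q_a>0$ and $n'\in\{n/2,n/4\}$. On $[0.9,\infty)$ we have $g\le0.21$ and $|g'|\le0.24$, so $p\mapsto p+g(p)/n'$ is strictly increasing. Each application of this map raises $p^2$ by at most $(1.002\,\sigma Q+0.045)/n'$. Its $n'$-fold iterate $T$ therefore satisfies
$$
T(0.9)^2\le0.855+1.002\,\sigma Q<1+0.9\,\sigma Q\le p_0^2,
$$
where the last step uses (2). Hence $T(p)=p_0$ for some $p\ge0.9$, and the iterates of $p$ in reverse order form the required profile.

By (1) and (3), the values of $G(p^{(n/2)})$ and $G(p^{(n/4)})$ differ by at most $6.4\,\sigma^2/n$ at common gridpoints. Since $G'\ge1.79$, the first claim follows.

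For the second claim, let $\tilde p$ be the end value of $p^{(n/2)}$. We apply (1) to $p^{(n/2)}$, and its version with $\nu=0$ to $p$:
$$
G(p_0)-G(\tilde p)=\sigma Q+E',\qquad E'\ge\frac{\sigma^2Q^2}{2np_0^2},
$$
$$
p_0^2-p_n^2=\sigma Q+E'',\qquad0\le E''\le\frac{\sigma^2Q^2}{4np_n^2}.
$$
Since $p_0^2\le p_n^2+1.1\,\sigma Q\le2p_n^2$, we have $E'\ge E''$. Therefore
$$
G(p_n)-G(\tilde p)=E'-E''+\nu Q\ln\frac{p_0^2}{p_n^2}\ge\nu Q\,\frac{p_0^2-p_n^2}{p_0^2}\ge\frac{\nu\sigma Q^2}{4}.
$$
As $G'\le4$ on $[0.9,2]$ and $Q\ge9/16$, we obtain $\eta_{{\rm m},a}\ge\nu\sigma Q^2/16\ge7\cdot10^{-6}\sigma$. ∎

## 4. The Lower Bound

A *ladder problem* is the optimization problem on the network of Sect. 2.3 with arbitrary admissible laws $F_{a_j}$ and $F_{b_j}$ on the line pipes. Each rung has two admissible laws, one for each flow direction. By Lemma 1, the reference problem and all NLPs are ladder problems. Their interior pressures depend continuously on the nodal pressures and flows, so we may ignore them.

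Two lemmas precede the main theorem. The first reduces a ladder problem to one parameter, and the second quantifies the amplification.

### 4.1. Reduction to One Parameter

By mass balance, the flows towards $t$ in $a_j$ and $b_j$ are $1-z_j$ and $1+z_j$ for some $z_j$, where $z_{k+1}=z_k$. The rung $r_j$ carries $z_{j+1}-z_j$, and the special bound on $a_1$ reads $z_1\ge0$. The squared pressures $U_j$ at $u_j$ and $W_j$ at $w_j$ satisfy $U_0=W_0=1$ and
$$
U_j=F_{a_j}\big(U_{j-1},(1-z_j)^2\big),\qquad W_j=F_{b_j}\big(W_{j-1},(1+z_j)^2\big). \tag{4}
$$

Let $R_j$ be the flow in $r_j$ that is determined by $W_j$ and $U_j$, truncated to $[-1,1]$. That is, for $W_j\ge U_j$ it is the largest $\rho\in[0,1]$ with $F(U_j,\rho^2)\le W_j$, where $F$ is the law of the rung for this direction. For $W_j\le U_j$ it is defined symmetrically and is nonpositive. It is continuous, nondecreasing in $W_j$, and nonincreasing in $U_j$. With $d_j=(W_j-U_j)/\sigma$, the bounds (2) give
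$$
\operatorname{sign}R_j=\operatorname{sign}d_j,\qquad0.9R_j^2\le|d_j|,\qquad|d_j|\le1.1R_j^2\ \text{ if }|R_j|<1. \tag{5}
$$

Given $\zeta\in[-1/2,1/2]$, we set $z_1=\zeta$ and march upstream using (4) and
$$
z_{j+1}=\text{the projection of }z_j+R_j\text{ onto }[-1/2,1/2],\qquad1\le j\le k-1. \tag{6}
$$
All squared pressures stay in $[1,4)$, because $1+1.1\cdot\frac94\,(k+1)\sigma<4$. The pressure increase required at the compressor is
$$
\delta(\zeta)=\sqrt{W_{k+1}}-\sqrt{U_k}.
$$

**Lemma 3.** *The following holds for every ladder problem.*

1. *If $\delta(\zeta)\in[0,\sigma/2]$, then $|z_j|<1/4$ for all $j$, and neither truncation nor projection is active. In particular, $|z_j|<1/4$ at every feasible point.*
2. *The problem is feasible if and only if $\delta(0)\le\sigma/2$. In this case it has exactly one local minimizer, whose cost is $\max\{0,\delta(0)\}$.*

*Proof.* By (2) and (4),
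$$
|d_j-d_{j-1}-4z_j|\le0.1\big((1+z_j)^2+(1-z_j)^2\big)\le1/4. \tag{7}
$$
Suppose that $|z_j|\ge1/4$ for some $j$. Take the first such index and let $s=\operatorname{sign}z_j$. Then $sd_{j-1}\ge0$. Indeed, either $j=1$ and $d_0=0$, or $sz_j>sz_{j-1}$ and hence $sR_{j-1}>0$. Now (7) gives $sd_j\ge3/4$, and thus $sz_{j+1}\ge sz_j$. Repeating this step yields $sz_k\ge1/4$ and $sd_k\ge3/4$.

If $s=-1$, then
$$W_{k+1}-U_k\le\sigma\big(-\tfrac34+1.1\cdot\tfrac9{16}\big)<0,$$
so $\delta(\zeta)<0$. If $s=1$, then
$$W_{k+1}-U_k\ge\sigma\big(\tfrac34+0.9\cdot\tfrac{25}{16}\big)>2\sigma,$$
so $\delta(\zeta)>\sigma/2$. In particular, $\delta(-1/4)<0$ and $\delta(1/4)>\sigma/2$.

Hence $\delta(\zeta)\in[0,\sigma/2]$ forces $|z_j|<1/4$ for all $j$. The projection in (6) is then inactive, and $|R_j|=|z_{j+1}-z_j|<1$.

Every feasible point is generated by the recursion from its own value $z_1$. Conversely, by what we have just shown, every $\zeta\ge0$ with $\delta(\zeta)\in[0,\sigma/2]$ generates a feasible point. By induction, $z_j$ and $W_j$ are continuous and nondecreasing in $\zeta$, and $U_j$ is continuous and nonincreasing. Moreover, $W_j$ is strictly increasing for $j\ge1$, so $\delta$ is strictly increasing. The feasible set is thus parameterized continuously by an interval on which the cost strictly increases. The second claim now follows from the intermediate value theorem. ∎

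Suppose that all line pipes have the same admissible law $F$. Then $\zeta=0$ generates the balanced state $z_j=0$ and $U_j=W_j=P_j$, where
$$
P_0=1,\qquad P_j=F(P_{j-1},1).
$$
Put $\Delta_F=\sqrt{P_{k+1}}-\sqrt{P_k}$. From (2) we get $P_k\ge1.9$ and $P_{k+1}\le2.29$, and therefore
$$
\sigma/4<\Delta_F<2\sigma/5. \tag{8}
$$

By Lemma 3, the reference problem has a unique minimizer with the positive cost $\Delta^*:=\Delta_{\hat F}$. It is also strictly feasible. Indeed, the points with $\Delta^*<\delta(\zeta)<\sigma/2$ satisfy all bounds strictly, apart from the prescribed exit pressure.

### 4.2. Error Amplification

**Lemma 4.** *Let $F$ be an admissible law, $s\in\{-1,1\}$, and $\gamma>0$. Consider a ladder problem with optimal value $v$ such that*
$$
s(F_{b_j}-F)\ge0\qquad\text{and}\qquad s(F-F_{a_j})\ge0
$$
*on all line pipes. For $j=1$, this is required only at the point $(1,1)$. Suppose also that*
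$$s\big(F_{b_1}(1,1)-F_{a_1}(1,1)\big)\ge\sigma\gamma .$$
*Then*
$$
s(v-\Delta_F)\ge\Delta_F\,\min\big\{1,\ 9\,(\gamma/10)^{2^{1-k}}\big\}.
$$

*Proof.* Run the recursion with $\zeta=0$ and put $y_j=sz_j$. We show by induction that $y_j$, $s(W_j-P_j)$, and $s(P_j-U_j)$ are nonnegative. For $j=1$ this holds by assumption. If it holds for $j-1$, then $sd_{j-1}\ge0$, so $y_j\ge y_{j-1}\ge0$. Comparing the laws with $F$ and using (2), we obtain
$$
\begin{aligned}
s(W_j-P_j)&\ge0.9\,s(W_{j-1}-P_{j-1})+0.9\,\sigma y_j(2+z_j),\\
s(P_j-U_j)&\ge0.9\,s(P_{j-1}-U_{j-1})+0.9\,\sigma y_j(2-z_j).
\end{aligned} \tag{9}
$$
This completes the induction, and the first inequality also holds for $j=k+1$. As all pressures are at most $2$,
$$
s\big(\delta(0)-\Delta_F\big)\ge\tfrac14\big(s(W_{k+1}-P_{k+1})+s(P_k-U_k)\big)\ge0. \tag{10}
$$

Suppose first that $\delta(0)\notin[0,\sigma/2]$. By (8), (10), and Lemma 3, we have $v=0$ if $s=-1$, and $v=\infty$ if $s=1$. The claim holds in both cases.

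Otherwise $v=\delta(0)$, all $|z_j|$ are below $1/4$, and neither truncation nor projection is active. By (5),
$$
y_{j+1}\ge|R_j|\ge\sqrt{sd_j/1.1},\qquad1\le j\le k-1 .
$$
We have $sd_1\ge\gamma$ by assumption. Adding the two lines of (9) gives $sd_j\ge3.6\,y_j$ for $2\le j\le k$. Hence
$$
\frac{y_2}3\ge\sqrt{\frac\gamma{10}},\qquad\frac{y_{j+1}}3\ge\sqrt{\frac{y_j}3}\quad(2\le j\le k-1), \tag{11}
$$
and so $y_k\ge3(\gamma/10)^{2^{1-k}}$. Finally, (10), the case $j=k+1$ of (9), and (8) yield
$$
s(v-\Delta_F)\ge\frac{0.9\,\sigma}4\big(sd_k+1.75\,y_k\big)\ge1.2\,\sigma y_k\ge3\Delta_F\,y_k . \qquad∎
$$

### 4.3. The Main Theorem

**Theorem 1** (Lower bound and exact order). *Let $k\ge6$. Consider an NLP for $\mathcal L_k^\pm$ with arbitrary grids, and put $n=\max_an_a$. Assume that at least one of the following holds:*

- *every line pipe that points towards $t$ has model level 1;*
- *the NLP has an $\varepsilon$-feasible point for some $\varepsilon\le10^{-6}k^{-2}$.*

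*Then the following statements are true.*

1. *The NLP has at most one local minimizer, and its optimal value satisfies*
$$
\pm\,(v-\Delta^*)\ge\Delta^*\min\big\{1,\ 9\,(50kn)^{-2^{1-k}}\big\}.
$$
2. *If $n\le3^{2^k}/(50k)$, then $v=0$ for $\mathcal L_k^-$, and the NLP is infeasible for $\mathcal L_k^+$.*
3. *If all pipes have level 1 and $n$ intervals, then $|v-\Delta^*|\le C_k\,n^{-2^{1-k}}$ for all large $n$, where $C_k$ depends only on $k$.*

*Proof.* The second assumption implies the first. At an $\varepsilon$-feasible point, every pipe has $\eta_a\le3k\varepsilon\le3\cdot10^{-6}\sigma$. By Lemma 3, a line pipe pointing towards $t$ has $q_a>3/4$. By Lemma 2, it must have level 1.

Lemma 1 now shows that the line pipes pointing towards $t$ have laws at least $\hat F$. The other line pipes have laws at most $\hat F$, whatever their levels are. Furthermore, the laws of $a_1$ and $b_1$ differ at $(1,1)$ by at least $\sigma^2/(5n)$. So Lemma 4 applies with $F=\hat F$, $s=\pm1$, and $\gamma=1/(5kn)$. Together with Lemma 3, this proves the first statement.

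If $50kn\le3^{2^k}=9^{2^{k-1}}$, then the minimum equals $1$. For $\mathcal L_k^-$ this gives $v=0$. For $\mathcal L_k^+$ it gives $v\ge2\Delta^*>\bar\Delta$ by (8), and hence $v=\infty$.

For the third statement, run the recursion with $\zeta=0$. With $P_j$ formed from $\hat F$, put $X_j=(|U_j-P_j|+|W_j-P_j|)/\sigma$. Lemma 1, (2), and (5) give
$$
X_j\le1.1X_{j-1}+4.4|z_j|+4\sigma/n,\qquad|z_{j+1}|\le|z_j|+\sqrt{X_j/0.9}.
$$
Since $X_0=z_1=0$, induction yields $X_j+|z_j|=O(n^{-2^{1-j}})$ for $j\le k$. Because $z_{k+1}=z_k$, we also get $W_{k+1}-P_{k+1}=O(n^{-2^{1-k}})$. Thus $\delta(0)-\Delta^*=O(n^{-2^{1-k}})$. For large $n$, (8) and Lemma 3 give $v=\delta(0)$. ∎

We next express the theorem in terms of the tolerance.

**Corollary 1.** *Let $k\ge6$.*

1. *Let $\varepsilon\le10^{-6}k^{-2}$. Every $\varepsilon$-feasible point for $\mathcal L_k^+$ has a pipe with more than $3^{2^k}/(50k)$ intervals. So has every locally optimal $\varepsilon$-feasible point of positive cost for $\mathcal L_k^-$.*
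2. *For every $\varepsilon>0$, some NLP for $\mathcal L_k^-$ has a global minimizer that is $\varepsilon$-feasible and has relative cost error at least*
$$\min\big\{1,\ 9\,(\varepsilon/70)^{2^{1-k}}\big\}.$$

*Proof.* The first claim restates parts 1 and 2 of Theorem 1. For the second, use level 1 and $n=4\lceil\sigma^2/\varepsilon\rceil$ on all pipes. This NLP is feasible by Theorem 1, and its minimizer is $\varepsilon$-feasible by Lemma 2. If $\varepsilon\le\sigma^2$, then $50kn\le400/(k\varepsilon)\le70/\varepsilon$, and part 1 of Theorem 1 applies. Otherwise $n=4$, and $v=0$ by part 2. ∎

A refinement round of the algorithm in [13] at most doubles each $n_a$. When started from $n_a=4$, the algorithm therefore cannot return a point as in the first claim in fewer than $2^k$ rounds.

### 4.4. Other Schemes and Orientations

Theorem 1 covers all grids because the errors of the two lines have opposite signs and cannot cancel. If all line pipes have the same orientation, model, and grid, the balanced state survives and there is no amplification. However, one coarsening of one pipe brings the amplification back, also for schemes of higher order.

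**Corollary 2.** *Let $k\ge6$ and $\beta>0$. Let $F_n$ be admissible laws such that $\sup|F_n-\hat F|=O(n^{-\beta})$ and $n^\beta(F_n-\hat F)(1,1)$ has a nonzero limit. Use $F_n$ on $a_1$, $F_{2n}$ on all other line pipes, and any admissible laws on the rungs. Then there is a $C>0$ such that, for all large $n$,*
$$|v-\Delta^*|\ge C\,n^{-\beta2^{1-k}}.$$

*Proof.* Apply Lemma 4 with $F=F_{2n}$, with $s$ the sign of $(F_{2n}-F_n)(1,1)$, and with $\sigma\gamma$ its absolute value. Then $n^\beta\gamma$ has a positive limit. The claim follows because $\Delta_F-\Delta^*=O(n^{-\beta})$. ∎

A Runge–Kutta method of order $\beta$ yields such laws for large $n$, unless its leading error coefficient vanishes at $(1,1)$. Admissibility holds because the method is exact for $Q=0$ and converges together with its derivatives in $P$ and $Q$, while $\hat F$ satisfies the inequalities in (2) strictly.

A bound for all level-1 grids is also possible when no gas flows against any arc, at the price of more compressors and prescribed pressures. Let $P_j$ be formed from $\hat F$, and define the *comb network* as follows.

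- The pipes are $a_j=(u_j,u_{j-1})$ for $1\le j\le k$, with flow bounds $[1/2,3/2]$, and $(u_j,w_j)$ for $1\le j\le k-1$, with flow bounds $[0,1]$. They form a tree and have the same $\nu$ and $\sigma$ as before.
- Each of the nodes $t,w_1,\dots,w_{k-1}$ withdraws one unit of gas.
- A new entry with pressure $1$ feeds $u_k$ and every $w_j$ through compressors with $\bar\Delta=1$ and flow bounds $[0,2]$. The compressor into $u_k$ has $\omega=1$, and the others have $\omega=0$.
- The pressure at $w_j$ is fixed to $\sqrt{P_j}$, and the pressures at $u_0,\dots,u_k$ must lie in $[1,2]$.

**Proposition 1.** *For $k\ge6$, the reference problem on the comb network has the optimal value $v^*=\sqrt{P_k}-1$. Every NLP with level 1 on all pipes and $n=\max_an_a$ satisfies*
$$
v-v^*\ge0.45\,\sigma\,(6kn)^{-2^{1-k}}.
$$
*For these NLPs, $v\to v^*$ as $\min_an_a\to\infty$.*

*Proof.* At a feasible point, $a_j$ carries $1+y_j$ with $0=y_1\le\dots\le y_k$. All laws are at least $\hat F$, so induction and (2) give $U_j-P_j\ge1.8\,\sigma y_j$. For the reference problem, $U_k=P_k$ is attained with $U_0=1$ and $y=0$. This gives $v^*$.

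In an NLP, Lemma 1 also gives $U_1-P_1\ge\sigma^2/(5n)$. The law of the pipe $(u_j,w_j)$ gives $U_j-P_j\le1.1\,\sigma y_{j+1}^2$. Hence $y_2^2\ge1/(6kn)$ and $y_{j+1}^2\ge y_j$. The lower bound follows from
$$\sqrt{U_k}-\sqrt{P_k}\ge1.8\,\sigma y_k/4 .$$

For the convergence, start from $U_0=1$ and march upstream. The side flows are nonnegative because $U_j\ge P_j$. By induction, $y_j\to0$ and $U_j\to P_j$ as $\min_an_a\to\infty$. The resulting points are therefore eventually feasible, and their costs tend to $v^*$. ∎

### 4.5. Remarks

The data of the ladder are physically moderate. With $p_{\rm ref}=40$ bar, $\lambda=0.01$, and $D=1$ m, it is a twin pipeline of length 250 km. The pressure bounds are 40 and 80 bar, and the Mach number at the exit is $0.02$. Table 1 evaluates Theorem 1 in these units. Its last row has as many pipes as the smaller test network of [13].

| $k$ | pipes | $\Delta^*$ (bar, rounded) | order of the cost error | $3^{2^k}/(50k)$ |
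|---|---|---|---|---|
| 6 | 18 | 2.3 | $1/32$ | $>10^{28}$ |
| 10 | 30 | 1.4 | $1/512$ | $>10^{485}$ |
| 13 | 39 | 1.1 | $1/4096$ | $>10^{3905}$ |

*Table 1. The bounds of Theorem 1.*

Theorem 1 does not contradict the termination theorem of [13]. That theorem assumes that every NLP encountered is solved, and it asserts only $\varepsilon$-feasibility.

The ladder is extremely ill-conditioned, and it relies on the exact symmetry of its two lines and on the exact value of the bound for $a_1$. To see this, take the law $\hat F$ everywhere and the parameter $\zeta<0$ with $\delta(\zeta)=0$. With $s=-1$, both (9) and the second inequality in (11) then hold from $j=1$ on. Since $y_k<1/4$, we get
$$|\zeta|<3\cdot12^{-2^{k-1}}.$$
So the exact state with the compressor switched off violates only one bound, and only by this amount. Our lower bound concerns formulations that enforce the bounds exactly, as the NLPs of [13] do. It says nothing about typical data.

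## 5. An Upper Bound for General Networks

We finally limit how slowly an underestimation of the cost can decay. We use the following effective Łojasiewicz inequality.

Let $\Psi$ be a polynomial of degree at most 6 in $x_1,\dots,x_m$ and $\ln x_1,\dots,\ln x_r$, where $r\le m$. Consider it on the domain $x_1,\dots,x_r>0$, and assume that its zero set $Z$ is nonempty. Then there is an exponent $\theta\le2^{O(m^2)}$ such that, on every compact subset of the domain and for some constant $C$,
$$
\operatorname{dist}(x,Z)^\theta\le C\,|\Psi(x)|. \tag{12}
$$
This is Gabrielov's inequality [9, 10] for the Pfaffian chain formed by the functions $1/x_i$ and $\ln x_i$. For $r=0$, one can take $\theta=6\cdot15^{m-1}$; see [5, 12].

**Theorem 2.** *Consider a network with $N$ arcs, horizontal pipes, and constant friction coefficients. Suppose that its bounds are finite and force positive pressures and subsonic flow at both ends of every pipe. Suppose also that the reference problem is feasible, with optimal value $v^*$. Then there are $C>0$ and $\alpha\ge2^{-O(N^2)}$ such that*
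$$
v\ge v^*-C\,n^{-\alpha}
$$
*for every NLP with level 1 and at least $n$ intervals on each pipe. If the friction-only model is used in both the reference problem and the NLP, then $\alpha\ge2^{-O(N)}$. The constant $C$ depends on the instance, whereas the constants in the exponents are absolute.*

*Proof.* For a pipe $a=(u,w)$ with parameters $\nu_a$ and $\sigma_a$, put
$$
\rho_a=p_u^2-p_w^2-2\nu_aq_a^2(\ln p_u-\ln p_w)-\sigma_aq_a|q_a| .
$$
Since $G$ is increasing in the subsonic range, (M1) has a subsonic solution with these end values if and only if $\rho_a=0$. At a feasible point of the NLP, (1) gives $\rho_a=E_{n_a}$. The bounds keep $G'$ away from zero, so $\rho_a=O(1/n)$ uniformly.

Replace each pair of bounds $\underline x\le x\le\bar x$ by $(x-\underline x)(\bar x-x)=\tau^2$ with a new variable $\tau$. Replace $|q_a|$ by a variable $\mu_a$ subject to $\mu_a^2=q_a^2$ and $\mu_a=\tau_a^2$. Let $\Psi$ be the sum of the squared residuals of these equations, the mass balances, the compressor equations, and the equations $\rho_a=0$. It has the form required for (12) with $m=O(N)$, and its zero set projects onto the feasible set of the reference problem.

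The feasible points of the NLPs lift to a fixed compact set, and they satisfy $\Psi=O(n^{-2})$. By (12), they lie within $O(n^{-2/\theta})$ of the zero set. The objective is linear, so the claim holds with $\alpha=2/\theta$. For the friction-only model, $\Psi$ contains no logarithms. ∎

The ladder has $N=3k+1$ arcs, so Theorem 1 for $\mathcal L_k^-$ rules out every exponent larger than $2^{-(N-4)/3}$. Under its first assumption, the proof of Theorem 1 also applies with $\nu=0$. For the friction-only model, the worst-case exponent in Theorem 2 is therefore $2^{-\Theta(N)}$.

## 6. Conclusion

We have shown that pipewise error control can require grids of doubly exponential size in the number of pipes. This occurs on a strictly feasible network of identical horizontal pipes with one compressor. For subsonic implicit Euler solutions and tolerances up to $10^{-6}k^{-2}$, no choice of model levels and stepsizes avoids it. Depending on the orientation, such grids are needed either to obtain any $\varepsilon$-feasible solution or to obtain a nonzero optimal cost. A guarantee of moderate size for the approach of [13] thus needs an assumption on the conditioning of the network problem, or a relaxation of its bounds.

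For the friction-only model, our lower and upper bounds on the convergence order agree up to the constant in the exponent. For the model with ram pressure, they leave a gap between $2^{-\Omega(N)}$ and $2^{-O(N^2)}$. It would also be useful to have a computable indicator that detects chains of nearly idle pipes during the adaptive iteration.
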